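# Broadcasting on Trees Near Criticality: Large Deviations and Zeros on the Critical Line

Claude

*Autonomous unpublished manuscript*

***Abstract*—A uniform bit is broadcast down a $d$-ary tree through binary symmetric channels whose crossover probability lies $\tau$ below the reconstruction threshold. Let $R$ be the log-likelihood ratio (LLR) of the root given the far-away boundary. The entire function $M(\alpha)=\mathbb E[e^{-\alpha R}]$ satisfies $M(\alpha)=M(1-\alpha)$. Yu and Polyanskiy (ISIT'2021) showed that it becomes Gaussian on the scale $\tau^{-1/2}$, so its zeros escape from that scale. We ask where they go. For fixed $d\ge5$ we prove a Lee–Yang theorem: for any $S$ and all small enough $\tau$, every zero with $|\alpha-\frac12|\le S/\tau$ lies exactly on the line $\Re\alpha=\frac12$. The first zero has height of order $1/\tau$, and we find the limiting density of zeros. For every $d\ge2$ we prove a large deviation principle for $R$ as $\tau\to0^+$ and find the scaling limit of each cumulant. All these limits are expressed through the Koenigs function of the ferromagnetic Ising recursion.**

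## I. Introduction

Fix $d\ge2$. The root of the infinite $d$-ary tree carries a uniform bit, and every edge flips the bit independently with probability $\delta\in(0,\frac12)$. Distant levels retain information about the root if and only if $\delta<\delta_c=\frac12(1-d^{-1/2})$ [1], [2]. We study the limit $\tau=\delta_c-\delta\to0^+$ with $d$ fixed.

Let $R_\tau$ be the limiting LLR of the root, conditioned on the root bit being $0$. Its asymptotic normality was proved in [3]. Yu and Polyanskiy [4] strengthened this to locally uniform convergence of the rescaled moment generating function on $\mathbb C$. They also announced that the cumulants satisfy $\kappa_{2k}(R_\tau)\asymp\tau^{2k-1}$.

The Gaussian limit has no zeros. However, $R_\tau$ is bounded and non-constant, so its Hellinger transform
$$M_\tau(\alpha)\triangleq\mathbb E[e^{-\alpha R_\tau}]$$
has infinitely many. They are symmetric about the line $\Re\alpha=\frac12$. Do they lie on it? For $d\ge5$ we show that they do on the scale $1/\tau$, where they first appear.

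The closest earlier work besides [4] is [6], which studies the leading correction to Gaussianity and the tails of the magnetization for the symmetric spin glass on a tree. The Lee–Yang theorem [7] concerns linear functions of ferromagnetic spins and does not cover the LLR. Zeros on trees have been studied in the external field [8] and in the replica number [9]. A limiting cumulant generating function is obtained by linearizing a scalar recursion in [10], for a different hierarchical model and real arguments.

### A. BP recursion

Put
$$\theta=1-2\delta,\qquad \varepsilon=\frac{4\sqrt d}{d-1}\,\tau,\qquad f_\tau(h)=\tanh^{-1}(\theta\tanh h),$$
and let $f=f_0$ denote the map at $\theta=d^{-1/2}$. The law $\mu$ of $R_\tau$ is the non-trivial belief propagation (BP) fixed point, which is unique [5]. It satisfies $d\mu(r)=e^rd\mu(-r)$. Moreover, $R_\tau/2$ is distributed as a sum of $d$ independent copies of $X=\pm f_\tau(R_\tau/2)$, where the sign is independent and is negative with probability $\delta$.

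The measure $\nu(dx)=e^{-x}\,\mathbb P[X\in dx]$ is even, and its support is bounded uniformly in small $\tau$. Define
$$Z(s)\triangleq\int e^{sx/\varepsilon}\,\nu(dx),\qquad\text{so that}\qquad M_\tau(\alpha)=Z\big(\varepsilon(1-2\alpha)\big)^d. \tag{1}$$
The fixed point equation becomes
$$Z(s)=\int e^{sf_\tau(h)/\varepsilon}\,w(h)\,\nu^{*d}(dh),\qquad w(h)=\sqrt{1+(1-\theta^2)\sinh^2h}. \tag{2}$$
We use Theorem 1 and Lemma 4 of [4], which in this notation read as follows.

**Proposition 1** ([4])**.** *As $\tau\to0^+$, $Z(\sqrt\varepsilon z)\to e^{z^2/2}$ locally uniformly on $\mathbb C$. For small $\tau$ and all $s$, $|Z(s)|\le Z(\Re s)\le Ce^{C(\Re s)^2/\varepsilon}$.*

Throughout, $C$ denotes constants depending only on $d$.

## II. Main Results

The map $g(x)=f(dx)$ is the recursion of the ferromagnetic Ising model with a constant boundary field. It has a repelling fixed point at $0$, with multiplier $\sqrt d$, and one positive fixed point $x_*$. Its *Koenigs function* [11, §8] is
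$$K(x)=\lim_{n\to\infty}d^{n/2}g^{-n}(x),\qquad |x|<x_*.$$
It is odd and analytic, with $K'(0)=1$ and $K\circ g=\sqrt d\,K$. It is convex on $[0,x_*)$, since $g^{-1}$ is, and it tends to $\infty$ at $x_*$. Define
$$J(x)=\tfrac12K(x)^2,\qquad \Lambda(s)=\sup_{|x|<x_*}\big(sx-J(x)\big)=\frac{s^2}2-\frac d3s^4+\cdots,$$
and put $J=\infty$ outside $(-x_*,x_*)$. Since $J''>0$, the function $\Lambda$ is real analytic.

**Theorem 1.** *Fix $d\ge2$ and let $\tau\to0^+$.*

*(a) There is $r_0>0$ such that, for small $\tau$, $Z$ has no zeros in $|s|\le r_0$, and $\varepsilon\ln Z\to\Lambda$ uniformly there.*

*(b) $R_\tau$ satisfies a large deviation principle with speed $1/\varepsilon$ and rate function $dJ(r/2d)$. In particular, for $0<r<2dx_*$,*
$$\varepsilon\ln\mathbb P[R_\tau\ge r]\to-\frac d2\,K\Big(\frac r{2d}\Big)^2 .$$

**Theorem 2** (Zeros on the critical line)**.** *Fix $d\ge5$. There is $t_*\in(0,\infty)$ such that $\Lambda$ extends holomorphically to $\Omega=\mathbb C\setminus\{it:t\in\mathbb R,\ |t|\ge t_*\}$. The function*
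$$\rho(t)=\lim_{a\downarrow0}\Re\Lambda'(a+it),\qquad t\ge0,$$
*is bounded, continuous and nondecreasing, and is positive exactly for $t>t_*$. As $\tau\to0^+$ the following hold.*

*(a) For each fixed $S$ and all small $\tau$, every zero of $Z$ in $|s|\le S$ is simple and purely imaginary. Equivalently, every zero of $M_\tau$ in $|\alpha-\frac12|\le S/(2\varepsilon)$ has real part $\frac12$ and multiplicity $d$.*

*(b) $\varepsilon\ln|Z|\to\Re\Lambda$ locally uniformly on $\Omega$.*

*(c) For each fixed $t>0$, the number of zeros of $Z$ in $i[0,t]$ is $\frac1{\pi\varepsilon}\big(\int_0^t\rho+o(1)\big)$.*

In particular, for $d\ge5$ the zeros of $M_\tau$ closest to $\frac12$ are $\frac12\pm i(t_*+o(1))/(2\varepsilon)$.

**Corollary 1** (Cumulants)**.** *For fixed $d\ge2$ and $k\ge1$,*
$$\lim_{\tau\to0^+}\frac{\kappa_{2k}(R_\tau)}{\varepsilon^{2k-1}}=2\lim_{\tau\to0^+}\frac{\kappa_{2k-1}(R_\tau)}{\varepsilon^{2k-1}}=4^kd\,\Lambda^{(2k)}(0).$$
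*For $d\ge5$ these limits are nonzero and alternate in sign, because*
$$\Lambda^{(2k)}(0)=(-1)^{k-1}(2k-1)!\,\frac2\pi\int_{t_*}^\infty\frac{\rho(t)}{t^{2k}}\,dt. \tag{3}$$

*Remark 1.* Differentiating $J\circ g=dJ$ gives, for each real $s$, numbers $h=h(s)$ and $u=u(s)$ with
$$u=sf'(h),\quad h=d\Lambda'(u),\quad \Lambda'(s)=f(h),\quad \Lambda(s)=sf(h)-uh+d\Lambda(u). \tag{4}$$
These are the saddle point equations of (2): a tilt $s$ at a vertex induces a smaller tilt $u$ at its children. For non-real $s$, the integral (2) is exponentially smaller than the integral of its modulus. The main work is to find contours that exhibit this cancellation and need sharp bounds on $Z$ only at points closer to the origin.

## III. Proof of the Main Results

### A. A zero-free disk

Here $d\ge2$. On a zero-free disk about $0$, write $\Lambda_\tau=\varepsilon\ln Z$. Let
$$e(r)=r^{-2}\sup_{|s|\le r}|\Lambda_\tau(s)-s^2/2|,$$
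with $e(r)=\infty$ if the disk contains a zero.

**Lemma 1.** *There is $r_1>0$ with the following property for small $\tau$. Suppose $\sqrt\varepsilon\le r\le r_1$, $e(r)\le1$ and $|s|\le1.2r$. Then the equations $u=sf_\tau'(h_0)$, $h_0=d\Lambda_\tau'(u)$ have a unique solution with $|u|\le0.9r$. Moreover, $Z(s)\ne0$ and*
$$\Lambda_\tau(s)=sf_\tau(h_0)-uh_0+d\Lambda_\tau(u)+O(\varepsilon)=d\Lambda_\tau(\theta s)+O(r^4+\varepsilon). \tag{5}$$

*Proof.* Cauchy's estimates give $|\Lambda_\tau'|\le Cr$ and $|\Lambda_\tau''|\le C$ on $|u|\le0.95r$. We have $\theta<0.72$ and $f_\tau'(h)=\theta+O(h^2)$. Hence $u\mapsto sf_\tau'(d\Lambda_\tau'(u))$ is a contraction of $|u|\le0.9r$. Its fixed point is holomorphic in $s$, with $u=\theta s+O(r^3)$ and $h_0=O(r)$.

Put $y=(h-h_0)/\sqrt\varepsilon$ and $n=\lceil r^2/\varepsilon\rceil$. Consider the complex measure $\pi(dh)=Z(u)^{-d}e^{uh/\varepsilon}\nu^{*d}(dh)$, of total mass one. By (2),
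$$Z(s)=Z(u)^de^{(sf_\tau(h_0)-uh_0)/\varepsilon}\int G\,d\pi,$$
where
$$G(y)=w(h)\exp\Big(\frac s\varepsilon\big[f_\tau(h)-f_\tau(h_0)-f_\tau'(h_0)(h-h_0)\big]\Big).$$
It suffices to show that $|\int G\,d\pi-1|\le\frac12$.

Proposition 1 and $e(r)\le1$ give $\int|e^{\zeta y}|\,d|\pi|\le e^{C(n+|\zeta|^2)}$ for all $\zeta\in\mathbb C$. Averaging over a real Gaussian $\zeta$, and using $|\Im y|\le C\sqrt n$, we get
$$\int e^{|y|^2/C}d|\pi|\le e^{Cn}. \tag{6}$$
We also have $|\int e^{\zeta y}d\pi|\le e^{C|\zeta|^2}$. For $\sqrt\varepsilon|\zeta|\le0.05r$ this follows from $|\Lambda_\tau''|\le C$, and otherwise from the absolute bound above. Cauchy's estimates then give $|\int y^kd\pi|\le(Ck)^{k/2}$.

Fix a large constant $D$. If $1\le k\le n$ and $|y|\le D\sqrt k$, then $|h|\le CDr$. Since $f_\tau''(h)=O(h)$, this gives $|G|\le2e^{CD^3r^2k}\le e^k$, provided $r_1$ is small in terms of $D$. So the Taylor term of $G$ of degree $k$ contributes at most $(C/D)^k$. The constant term is $1+O(r^2)$.

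On the support of $\pi$ we have $|G|\le Ce^{Cr|y|^2}$. Treating $|y|\le D\sqrt n/2$ and its complement separately, the remainder after degree $n-1$ is at most
$$C\Big(\frac{2e|y|}{D\sqrt n}\Big)^ne^{Cr|y|^2}.$$
By (6), it contributes at most $(C/D)^n$. Taking $D$ large and then $r_1$ small completes the proof. □

**Lemma 2.** *Theorem 1(a) holds.*

*Proof.* Since $d\theta^2=1+O(\varepsilon)$, equation (5) gives
$$e(r)\le e(\theta r)+C(r^2+\varepsilon/r^2)$$
whenever $e(r/1.2)\le1$ and $1.2\sqrt\varepsilon\le r\le r_1$. Fix a large $A$. By Proposition 1, $e(r)\to0$ uniformly for $\theta A\sqrt\varepsilon\le r\le A\sqrt\varepsilon$. Induction over scales and summation of two geometric series give
$$e(r)\le o(1)+C(r^2+A^{-2})\le1,\qquad A\sqrt\varepsilon\le r\le 2r_0,$$
for a small constant $r_0$.

Thus $\{\Lambda_\tau\}$ is a normal family on $|s|<2r_0$. Since $A$ is arbitrary, every limit point equals $s^2/2+O(s^4)$. By (5) it satisfies (4) near $0$. Its local Legendre transform $\tilde J$ therefore satisfies $\tilde J\circ g=d\tilde J$ and $\tilde J(x)\sim x^2/2$. Hence $\tilde J=\lim d^n\tilde J\circ g^{-n}=J$, and the limit point is $\Lambda$. □

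### B. Analytic continuation of $\Lambda$

In Sections III-B to III-D we assume $d\ge5$. Let $\Pi$ be the open right half-plane and $Q$ the open first quadrant. Let $B=\{a+ib:a>0,\ 0<b<\pi/4\}$. The norm $\|z\|=|\Re z|+|\Im z|$ is submultiplicative.

Put $c=\frac{d+1}{d-1}$ and $q=\frac{2\sqrt d}{d-1}$. The assumption on $d$ enters only through
$$c\le\tfrac32<\tfrac\pi2,\qquad q\le\tfrac{\sqrt5}2,\qquad q/c\le\tfrac{\sqrt5}3 .$$
The map $f$ is an automorphism of the half-strip $\{\Re h>0,\ 0<\Im h<\pi/2\}$, which $\tanh$ sends onto $Q$. With $x=f(h)$,
$$f'(h)=\frac q{c+\cosh2h}=\frac{c-\cosh2x}q,\qquad W\triangleq-\frac{f''(h)}{2f'(h)}=\frac{\sinh2h}{c+\cosh2h}=\frac{\sinh2x}q. \tag{7}$$

**Lemma 3.** *Let $h=a+ib\in B$.*

*(i) $f'(h)$ lies in the open fourth quadrant. On $\bar B$ we have $|f'|<3/4$ and $\|f'\|<0.9$.*

*(ii) Both $\arg f(h)$ and $\arg W$ lie in $(0,\arg h]$.*

*(iii) The points $h\in B$ with $h/f'(h)\in\bar Q$ have no limit point on the line $b=\pi/4$.*

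*Proof.* (i) We have $\cosh2h\in Q$. So $f'$ lies in the lower half of the disk with diameter $[0,q/c]$, and $\frac{1+\sqrt2}2\cdot\frac{\sqrt5}3<0.9$.

(ii) By (i), $f(h)\in B$, so $W\in Q$. The ratio $f(h)/h$ is an average of $f'$, so its imaginary part is negative. The harmonic function $\Im(W/h)$ vanishes on the axes and at infinity. On $b=\pi/4$ it is nonpositive, because
$$\cot\arg W=\frac{\sinh2a}c\ge\frac{4a}\pi=\cot\arg h.$$
The maximum principle gives $\arg W\le\arg h$.

(iii) The inequality $\Re[h(c+\cosh2h)]\ge0$ implies $c+\cosh2a\cos2b\ge2b\sin2b$. At $b=\pi/4$ this would say $c\ge\pi/2$. □

**Lemma 4.** *$\Lambda'$ extends to a bounded holomorphic function on $\Pi$, with $\Lambda'\in Q$ and $\Im\Lambda''\le0$ on $Q$. The functions $\Lambda',h,u$ extend continuously to $\bar Q$, where (4) holds. The assertions of Theorem 2 about $t_*$, $\Omega$ and $\rho$ hold. Each $s\in\bar Q\setminus\{0\}$ has one of three types:*

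- *(I) $s>0$. Then $h(s),u(s)>0$.*
- *(II) $s\in Q$, or $s=it$ with $t>t_*$. Then $h(s)\in B$ and $u(s)\in Q$.*
- *(III) $s=it$ with $0<t\le t_*$. Then $h(s)\in i(0,\pi/4)$ and $u(s)\in i(0,t_*)$.*

*Proof.* Consider holomorphic functions $P$ on $\Pi$ that are bounded on bounded sets, have $P,P'>0$ on $(0,\infty)$, and satisfy on $Q$
$$0<\arg P(u)\le\arg u,\qquad P'(u)\ne0,\qquad -2\arg u\le\arg P'(u)\le0. \tag{8}$$
The function $P_0(u)=u$ is an example. Given such a $P$, put $h=dP(u)$ and $s(u)=u/f'(h)$. Let
$$\mathcal O=\{u\in\Pi:\ |\Im h|<\pi/4,\ s(u)\in\Pi\}.$$

On $\mathcal O$ we have $|u|\le|s|$ and $|\arg h|\le|\arg u|\le|\arg s|$. If $s(u)$ stays in a compact subset of $\Pi$, then $h$ is bounded, so $u=sf'(h)$ also stays in a compact subset of $\Pi$. By Lemma 3(iii), its limit points belong to $\mathcal O$. Thus $s:\mathcal O\to\Pi$ is proper. A positive number has exactly one preimage, which is real and simple. Hence $s$ is biholomorphic.

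Define $\tilde P(s(u))=f(h)$. Then
$$\frac1{\tilde P'(s)}=\frac1{f'(h)^2}\Big(\frac1{dP'(u)}+2uW\Big).$$
For $u\in\mathcal O\cap Q$, both terms in the bracket have argument in $[0,2\arg u]$. Together with Lemma 3(ii), this shows that $\tilde P$ belongs to the same class.

Iterating from $P_0$ gives functions $P_n$, uniformly bounded for $n\ge1$. On $(0,x_*)$,
$$P_n^{-1}=\big(\tfrac12d^n(g^{-n})^2\big)'\to J'.$$
By Vitali's theorem, $P_n$ converges on $\Pi$ to an extension of $\Lambda'$, and the associated $h$ and $u$ converge too. On $Q$, the limits satisfy (4), $\Im\Lambda''\le0$ and $\arg h\le\arg u$. The open mapping theorem gives $\Lambda',u\in Q$ and $h\in B$.

Now let $s\to it$ within $Q$, and let $u_n$ be the $n$-th iterate of $u(\cdot)$ at $s$. For a fixed large $n$, it lies in a small disk about $0$ where $\Lambda$ is holomorphic. We recover $(s,\Lambda'(s))$ from $(u_n,\Lambda'(u_n))$ by $n$ steps of
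$$(u,x)\mapsto\big(u/f'(dx),\,f(dx)\big),$$
and every argument $dx$ lies in $B$. So $s$ is a non-constant holomorphic function of $u_n$ near each cluster value of $u_n$. The cluster set is therefore discrete. It is also connected, so it is a point. This proves continuity on $\bar Q$. By Lemma 3(iii), $\Im h<\pi/4$ there.

For $t>0$, the value $h(it)$ is not real. Otherwise (4) would make every $u_n$ imaginary and nonzero with $\Lambda'(u_n)$ real, contradicting $\Lambda'(u)\sim u$.

Since $\Im\Lambda''\le0$, the function $\rho$ is nondecreasing. It vanishes near $0$. It does not vanish identically, since reflection would then make $\Lambda'$ bounded and entire. Let $t_*$ be its largest zero. Reflection extends $\Lambda$ evenly to $\Omega$. Finally, $\Re h(it)>0$ exactly when $\rho(t)>0$, which gives the three types. □

We write $U=\Re\Lambda$, extended continuously to $\mathbb C$. On $\bar Q$ it is nondecreasing in $\Re s$ and nonincreasing in $\Im s$.

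### C. Descent contours

Fix $s_0\in\bar Q\setminus\{0\}$. Put $h_0=h(s_0)=a_0+ib_0$, $u_0=u(s_0)$ and $v_0=f'(h_0)$. Define the segment
$$\gamma=\{u:\ \|u\|=\|u_0\|,\ 0\le\arg u\le\arg s_0\}.$$
It contains $u_0$, and runs from a real point $u_2$ to a positive multiple $u_1$ of $s_0$. For real $s_0$ it is a single point. Its key property is that $\|u\|\le0.9\|s_0\|$ on $\gamma$.

For $u\in\gamma$, the ratio $v=u/s_0$ lies in the closed fourth quadrant, and $|v|\le0.9\sqrt2<c/q$. By (7), every nonzero $v$ in that quadrant with $\Re v\le c/q$ equals $f'(h_v)$ for a unique $h_v$ in the closed half-strip with $f(h_v)\in\bar B$. At this point $W\in\bar Q$.

Define
$$L(u,s)=sf(h_{u/s})-uh_{u/s},\qquad E(u,s)=L(u,s)+d\Lambda(u).$$
Both functions continue holomorphically to a neighborhood of $(u_0,s_0)$. At that point $E=\Lambda(s_0)$ and $E_u=0$. In general,
$$E_{uu}=\frac1{2uW}+d\Lambda''(u),\qquad E_{us}=-\frac1{2sW}. \tag{9}$$
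Finally, put $p=i\pi/2$, so that $f(p)=p$, and let $\Theta_u(h)=\Re(s_0f(h)-uh)$.

**Lemma 5.** *For each $u\in\gamma$ there is a path $\mathcal C_u$ from $p$ to $\Re h=+\infty$ in the closed half-strip, avoiding the singularity of $f$, on which*
$$\Theta_u(h)+dU(u)\le U(s_0).$$
*Equality holds only at $(u_0,h_0)$. The second derivative of $\Theta_{u_0}$ along $\mathcal C_{u_0}$ is negative at $h_0$. Moreover, $\mathcal C_{u_1}=[p,0]\cup[0,\infty)$.*

*Proof.* Let $v=u/s_0$. We build the path backwards, in three legs.

The first leg is $h_{rv}$, with $r$ increasing from $0$ until $\Re(rv)=c/q$, that is, until $\Im f=\pi/4$. Along it,
$$\frac{d\Theta_u}{dr}=\frac{1-r}{2r}\,\Re\frac uW .$$
Since $u,W\in\bar Q$, the maximum is $\Re L(u,s_0)$, attained at $r=1$. For $u=u_0$ we have $\Re(u/W)>0$ at $r=1$ in all three types, so the maximum is strict and nondegenerate.

On the second leg, $x=f(h)$ moves vertically up to $\Im x=\pi/2$. By (7), $|f'|\ge|v|$ and $\arg v\le\arg f'\le0$ along this leg. Hence
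$$\frac{d\Theta_u}{d\,\Im x}=\Im\frac u{f'}-\Im s_0\le0.$$
If $\Re v=0$, the first leg would not end. In that case $s_0$ is imaginary, and we stop the first leg when $\Re x$ is large. Then $|f'|\ge|v|$ still holds on the second leg, and this suffices.

On the third leg, $x=\xi+p$ and $h=f(\xi)+p$, with $\xi$ decreasing to $0$. Here $\Theta_u=\xi\,\Re s_0-f(\xi)\,\Re u+\text{const}$ is convex in $\xi$. It therefore remains to bound $\Re E(u,s_0)$ and $\Theta_u(p)+dU(u)$.

For real $s_0$ we have $\Theta_{u_0}(p)=0<L(u_0,s_0)$, and we are done. Assume $\Im s_0>0$. The direction of $\gamma$ is $e^{3\pi i/4}$, so the second derivative of $\Re E$ along $\gamma$ is $\Im E_{uu}$. By (9), this is negative in the interior of $\gamma$. Hence $\Re E(u,s_0)\le U(s_0)$, with equality only at $u_0$.

Likewise $U$ is concave on $\gamma$, so $dU(u)\le dU(u_0)+\Re[h_0(u-u_0)]$. With $x_0=f(h_0)$, this gives
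$$\Theta_u(p)+dU(u)-U(s_0)\le-\Re s_0\,\Re x_0-\Im s_0\big(\tfrac\pi2-\Im x_0\big)+a_0\Re u+\big(\tfrac\pi2-b_0\big)\Im u .$$
On $\bar B$ we have $\Re f''=-2\Re(f'W)\le0$, so $\Re x_0\ge a_0\Re v_0$. On $\gamma$,
$$\Re u+\Im u\le\Re s_0\,\Re v_0+\|v_0\|\,\Im s_0,\qquad 0\le\Im u\le\|v_0\|\,\Im s_0 .$$
The bound above is therefore at most
$$\Im s_0\Big[\Im x_0+\|v_0\|\max\big(a_0,\tfrac\pi2-b_0\big)-\tfrac\pi2\Big].$$
Now $\Im x_0\le\frac34b_0<0.6$ and $\|v_0\|<0.9$. Also $|c+\cosh2h_0|\ge\sinh2a_0\ge 2a_0$, so $\|v_0\|a_0\le q/\sqrt2<0.8$. The bracket is negative for either value of the maximum. □

### D. A global upper bound

Put $p'=-i\pi/4$. For $z\in\{p,0,p'\}$ and $\Re u\ge2\varepsilon$, define
$$k_z(u,s)=\frac1{2\pi i\varepsilon}\int_z^{+\infty}e^{(sf_\tau(h)-uh)/\varepsilon}\,w(h)\,dh,$$
where the path runs through the strip $|\Im h|<\pi/2$. The differences of these kernels are entire in $u$.

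Keep $s_0$ fixed, take $T>\|u_0\|$, and put $u_3=\Re u_1+iT$. We use the following contours:

- $\Gamma_0$ runs vertically from $u_2-i\infty$ to $u_2$, and then along $\gamma$ to $u_1$.
- $\Gamma_1=[u_1,u_3]$ and $\Gamma_2=[u_3,u_3+i\infty)$.
- $H_j=[-\bar u_j-2\varepsilon,\ u_j+2\varepsilon]$ for $j=1,3$.

The three contours $\Gamma_j$ are shifted to the right by $2\varepsilon$. Write $F^*(s)=\overline{F(-\bar s)}$, and set
$$\mathcal A(s)=\int_{\Gamma_0}k_pZ(u)^ddu+\int_{\Gamma_1}k_0Z(u)^ddu+\int_{\Gamma_2}k_{p'}Z(u)^ddu .$$
Then for every $s$,
$$Z(s)=\mathcal A(s)+\mathcal A^*(s)+\int_{H_1}(k_0-k_p)Z(u)^ddu+\int_{H_3}(k_{p'}-k_0)Z(u)^ddu. \tag{10}$$

To see this, apply Laplace inversion to $e^{sf_\tau/\varepsilon}w$ on each half-line, using $\Gamma_0\cup\Gamma_1\cup\Gamma_2$ and its mirror image. On $\Gamma_0$ and its mirror image, move the common endpoint of the two $h$-integrals from $0$ to $p$. Since $k_0-k_p\to0$ as $\Im u\to-\infty$, Cauchy's theorem turns the correction into the integral over $H_1$. The same step on $\Gamma_2$ produces the integral over $H_3$. The kernels now decay exponentially along the infinite rays. We may therefore integrate against $\nu^{*d}(dh)$, which replaces $e^{uh/\varepsilon}$ by $Z(u)^d$. By (2), this gives (10).

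Define
$$V(s)=\limsup_{\tau\to0^+,\ s'\to s}\varepsilon\ln|Z(s')|.$$

**Lemma 6.** *$V(s+it)\le U(s)$ for all $s\in\bar Q$ and $t\ge0$.*

*Proof.* Fix a large constant $C_0$. Let $\mathcal H(r)$ be the assertion restricted to $\|s\|\le r$ and $\Im s+t\le C_0r$. It holds for small $r$ by Lemma 2 and the monotonicity of $U$. We show that $\mathcal H(r)$ implies $\mathcal H(r/0.9)$.

The case $s=0$ follows from $|Z(s)|\le Z(\Re s)$. So let $0<\|s_0\|\le r/0.9$, take $T=C_0r$, and suppose $\Im s_0+t\le T/0.9$. We estimate (10) for $s$ near $s_0+it$.

A compact piece of a $u$-contour has exponential rate at most the supremum of $\sup_h\Re(sf(h)-uh)+dV(u)$ over that piece. The $h$-path may depend on $u$. Indeed, a path chosen for one $u$ works for nearby $(u,s,\theta)$ with arbitrarily small loss, and $we^{-2h}$ is integrable along it.

On paths in the closed half-strip, $\Im f\ge0$, so replacing $s_0$ by $s_0+it$ can only reduce the integrand. On all our paths $\Re f\ge0$, so the bounds for $\mathcal A$ also apply to $\mathcal A^*$. We now treat the pieces in turn.

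1. On $\gamma$, use $\mathcal C_u$. Here $V(u)\le U(u)$, because $\|u\|\le r$.
2. Below $u_2$, use $\mathcal C_{u_2}$. Here $\Theta_u\le\Theta_{u_2}$ and $V(u)\le V(u_2)\le U(u_2)$. Far down the ray, use instead $[p,i\pi/4]$ followed by a horizontal ray. This makes the rate of the tail arbitrarily negative.
3. On $\Gamma_1$ use $[0,\infty)$, and on $H_1$ use $[0,p]$. These are parts of $\mathcal C_{u_1}$ on which $\Theta_u=\Theta_{u_1}$. By $\mathcal H(r)$ and the monotonicity of $U$, we have $V(u)\le U(u_1)$.
4. On $H_3$, use $[p',0]$. Since $|f'|<3/4$ and $\frac34(\Im s_0+t)<T$, the kernel has rate at most $0=\Theta_{u_1}(0)$. Again $V(u)\le U(u_1)$.
5. On $\Gamma_2$, use the ray $\Im h=-\pi/4$ and the bound $|Z(u)|\le Ce^{C\Re u/\varepsilon}$. The rate is at most $C|s_0|+\frac\pi4(\frac56T-\Im u)$. For large $C_0$ this is strictly less than $U(s_0)$, because $\Im u\ge T$ and $U(s_0)\ge-C|s_0|$.

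By Lemma 5, every piece has rate at most $U(s_0)$. □

Call a function *negligible at $s_0$* if it is $O(e^{(U(s_0)-\eta)/\varepsilon})$ on a neighborhood of $s_0$, for some $\eta>0$. Take $t=0$ in the preceding proof and use the equality case of Lemma 5. This gives the following.

**Localization.** *The only parts of (10) that can fail to be negligible at $s_0$ are those with $(u,h)$ near $(u_0,h_0)$, and their mirror images. If $\Re s_0>0$, the mirror images are negligible too.*

For real $s_0$, this also uses $V(u_0\pm it)\le U(u_0+it)<U(u_0)$ for $t>0$. The last assertion holds because $\Re f(h_0)>0$ when $\Re s_0>0$.

### E. Proofs of the Theorems and Corollary

*Proof of Theorem 1.* Part (a) is Lemma 2. For (b), suppose $\varepsilon\ln Z\to\Lambda$ on $[0,r)$, and let $0<s<\sqrt d\,r$. Then $u=u(s)<r$. Put $h_0=h(s)$.

In (2), the half-line $h\ge0$ carries at least half of the integral. On it, $sf(h)\le sf(h_0)+u(h-h_0)$ by concavity. By (4), $\limsup\varepsilon\ln Z(s)\le\Lambda(s)$.

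By Chernoff's bound, the probability measure proportional to $e^{uh/\varepsilon}\nu^{*d}(dh)$ concentrates at $d\Lambda'(u)=h_0$. Restricting (2) to a neighborhood of $h_0$ gives the matching lower bound. Hence the convergence holds on all of $\mathbb R$, locally uniformly by convexity.

By (1), $\varepsilon\ln\mathbb E[e^{tR_\tau/\varepsilon}]\to d\Lambda(2t)$ for all real $t$. This limit is finite and differentiable. The Gärtner–Ellis theorem [12, Theorem 2.3.6] gives a large deviation principle with its Legendre transform, $dJ(r/2d)$, as rate. □

We use the saddle point method in the following form.

**Lemma 7.** *Let $N\to\infty$.*

*(i) Let $F_N(y,s)\to F(y,s)$ be holomorphic functions converging locally uniformly, where $s$ may be a vector. Suppose that on a compact arc, $\Re F(\cdot,s_0)$ has a unique maximum, at a nondegenerate saddle where the arc passes from one valley to the other. Then near $s_0$ the integral of $e^{NF_N}$ over the arc equals $e^{NG_N(s)}$, where $G_N$ is holomorphic and converges uniformly to the critical value of $F(\cdot,s)$.*

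*(ii) Let $s_0$ be imaginary, and let $A=e^{NG_N}$ with $G_N$ holomorphic, $G_N\to G$ uniformly near $s_0$, and $\Re G'(s_0)>0$. Let $Y=Y^*$ be holomorphic, with $Y=A+A^*+O(e^{N(\Re G(s_0)-\eta)})$ for some $\eta>0$. Then for large $N$, the zeros of $Y$ in a fixed disk about $s_0$ are simple and imaginary.*

*Proof.* (i) Deform the arc through the nearby saddle $y_N(s)$ of $F_N$. The integral equals $(1+o(1))(-2\pi/N\partial_y^2F_N)^{1/2}e^{NF_N}$, evaluated at $y_N(s)$. The error is uniform by Cauchy's estimates.

(ii) The remainder is invariant under $*$. On a smaller disk, absorb half of it into $A$. Then $Y=A^*(1+e^{N\Delta})$ with $\Delta=G_N-G_N^*$. The function $\Delta$ is imaginary on the imaginary axis, and $\Re\Delta'>0$ near $s_0$. So $\Re\Delta\ne0$ off the axis, and all zeros are simple. □

*Proof of Theorem 2.* Call $s_0\in\Omega$ *regular* if $Z=e^{\Lambda_\tau/\varepsilon}$ near $s_0$, with $\Lambda_\tau\to\Lambda$ uniformly. By symmetry it suffices to consider $s_0\in\bar Q$. Points near $0$ are regular by Lemma 2. We always have $u_0\in\Omega$ and $\|u_0\|\le0.9\|s_0\|$. By induction, we may thus assume that $u_0$ is regular. We show that $s_0$ is regular if it lies in $\Omega$, and we examine the nearby zeros otherwise.

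*Types I and II.* By Lemmas 5 and 7(i), $k_p=e^{L_\tau/\varepsilon}$ near $(u_0,s_0)$, with $L_\tau\to L$.

In type II, $u_0$ is interior to $\gamma$ and $\Im E_{uu}<0$. In type I, the contour is vertical at $u_0$, $E_{uu}>0$, and the contribution of $k_0-k_p$ is negligible. In both cases Lemma 7(i) applies to the $u$-integral. It gives $\mathcal A=e^{G_\tau/\varepsilon}$, where $G_\tau$ converges to the continuation of $\Lambda$ from $\Pi$.

If $\Re s_0>0$, localization shows that $s_0$ is regular. If $s_0=it$ with $t>t_*$, then $\rho(t)>0$, and Lemma 7(ii) shows that the zeros near $s_0$ are simple and imaginary.

*Type III.* Now $u_0=u_1$ and $h_0\in(0,p)$. The contributions of $k_0$ are negligible. Replace $k_p$ by $-(k_0-k_p)$ on $\gamma$ near $u_0$, and join this part to $H_1$ and to its mirror image. By Lemma 7(i) on $[0,p]$, we have $k_0-k_p=e^{L_\tau/\varepsilon}$ with $L_\tau\to L$. Therefore
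$$Z(s)=\pm\int_{u^-}^{u^+}e^{E_\tau(u,s)/\varepsilon}du+\text{negligible},\qquad u^\pm=u_0+\eta_1(\pm1-i), \tag{11}$$
where $\eta_1>0$ is small and $E_\tau\to E$. The original integrand is real and nonzero for imaginary $u$ and $s$. We choose the overall sign so that $E_\tau$ is real there. On both legs $[u_0,u^\pm]$, we have $\Re E<U(s_0)$ except at $u_0$. By (9), $E_{us}(u_0,s_0)>0$.

Suppose first that $s_0=it$ with $t<t_*$. Differentiating $E_u(u(s),s)=0$ gives $u'(s_0)E_{uu}=-E_{us}<0$. Also $u'(s_0)\ge0$, since $u(\cdot)$ preserves $\Pi$ and, near $s_0$, the imaginary axis. Hence $E_{uu}<0$. The two valleys lie to the left and right of $u_0$, and each contains one leg. By Lemma 7(i), $s_0$ is regular. This completes the induction and proves (b).

*The edge $s_0=it_*$.* Here $E_{uu}(u_0,s_0)=0$. Otherwise the implicit function theorem would keep $u(it)$, and hence $h(it)$, imaginary slightly beyond $t_*$. Near $u_0$, the function $E_{uu}(\cdot,s_0)$ is real on the imaginary axis. By (9), its imaginary part is negative to the right of the axis. Hopf's lemma gives $E_{uuu}(u_0,s_0)=-6iA_3$ with $A_3>0$. Put $A_1=E_{us}(u_0,s_0)>0$.

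Two saddles coalesce here, and we reduce to an Airy integral, as in [13]. By the implicit function theorem, $\partial_uE_\tau=\partial_u^2E_\tau=0$ has a locally unique solution $(u_\tau,s_\tau)\to(u_0,s_0)$. By symmetry it is imaginary. With $y=u-u_\tau$ and $\zeta=s-s_\tau$,
$$E_\tau(u,s)-E_\tau(u_\tau,s)=-i(A_3+o(1))y^3+(A_1+o(1))y\zeta+O(|y|^4+|y|^2|\zeta|+|y||\zeta|^2).$$

Consider any sequence of zeros $s_\tau+\zeta_\tau$ with $\zeta_\tau\to0$. Put
$$\lambda=\max(|\zeta_\tau|,\varepsilon^{2/3}),\qquad N=\lambda^{3/2}/\varepsilon\ge1,\qquad y=\sqrt\lambda\,z,\qquad\zeta=\lambda\xi.$$
Move the vertex of the contour in (11) to $u_\tau$. For bounded $\xi$,
$$\pm\lambda^{-1/2}e^{-E_\tau(u_\tau,s)/\varepsilon}Z(s)=\int e^{N(-iA_3z^3+A_1z\xi+o(1))}dz+O(e^{-\eta/\varepsilon}) \tag{12}$$
for some $\eta>0$. The legs have directions $e^{-\pi i/4}$ and $e^{-3\pi i/4}$, and the $o(1)$ is locally uniform. For large $|z|$ on the legs, the exponent has real part at most $-NA_3|z|^3/2$. The last error is smaller than every fixed power of $e^{-N}$, because $N\varepsilon\to0$.

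Pass to a subsequence along which $\zeta_\tau/\lambda\to\xi_0$ and $N$ converges in $[1,\infty]$. We use the classical facts on the zeros and steepest descent contours of the Airy function [14]. There are three cases.

- *$N$ stays bounded.* Then (12) converges locally uniformly to a nonzero multiple of $\mathrm{Ai}(iA\xi)$, for some $A>0$. Its zeros are simple and imaginary. By Hurwitz's theorem, (12) has exactly one zero near $\xi_0$, counted with multiplicity. Since $Z=Z^*$, that zero is imaginary.
- *$N\to\infty$ and $\xi_0\ne i$.* Then $|\xi_0|=1$ and $i\xi_0$ is not negative. The Airy contour can be deformed, within a compact set, to pass through a single dominant nondegenerate saddle. Lemma 7(i) excludes zeros near $\xi_0$, so this case does not occur.
- *$N\to\infty$ and $\xi_0=i$.* The contour can be deformed to two mirror-image arcs through the saddles $\pm z_0$, where $z_0=\sqrt{A_1/(3A_3)}$. The critical value at $z_0$ has $\xi$-derivative $A_1z_0>0$. By Lemma 7, the zeros near $\xi_0$ are simple and imaginary.

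If (a) failed, there would be a convergent sequence of zeros, with $\tau\to0^+$, each multiple or off the axis. We have excluded every possible limit point, so (a) holds.

For (c), the subharmonic functions $\varepsilon\ln|Z|$ are locally uniformly bounded above and converge to $U$ on $\Omega$. By compactness of such families [15, Theorem 4.1.9], they converge in $L^1_{\rm loc}(\mathbb C)$. Taking Laplacians, $\varepsilon$ times the zero counting measure converges to $\frac1{2\pi}\nabla^2U$. The normal derivative of $U$ jumps by $2\rho(|t|)$ across the imaginary axis. So the limit is $\frac1\pi\rho(|t|)\,dt$ on that axis, and (c) follows from (a). □

*Proof of Corollary 1.* By (1), $\ln\mathbb E[e^{tR_\tau}]=\frac d\varepsilon\Lambda_\tau(\varepsilon+2\varepsilon t)$. Hence
$$\kappa_n(R_\tau)=2^nd\,\varepsilon^{n-1}\Lambda_\tau^{(n)}(\varepsilon).$$
The functions $\Lambda_\tau$ are even and converge uniformly to $\Lambda$ on a disk. So both $\Lambda_\tau^{(2k)}(\varepsilon)$ and $\Lambda_\tau^{(2k-1)}(\varepsilon)/\varepsilon$ converge to $\Lambda^{(2k)}(0)$.

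For $d\ge5$, the Poisson formula for the bounded harmonic function $\Re\Lambda'$ on $\Pi$ gives
$$\Lambda'(s)=\frac{2s}\pi\int_{t_*}^\infty\frac{\rho(t)}{s^2+t^2}\,dt,\qquad s>0.$$
Expanding at $s=0$ yields (3). □

## IV. Smaller Degrees and Higher Zeros

Theorem 2 has two restrictions that we have not removed. First, Lemmas 3 and 5 use numerical inequalities that require $d\ge5$. For $d=2,3,4$, the only statement proved here about zeros is the zero-free disk of Theorem 1(a). Second, the threshold on $\tau$ depends on $S$, so the theorem does not cover all zeros at any fixed noise level. Whether every zero of $M_\tau$ lies on the critical line, near criticality or for all $\delta<\delta_c$, remains open.
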